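# Limits of Weight-linear Submodular Relaxations in Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to bound a multi-label energy from below is to pass to binary variables and minimize a submodular function, usually by max-flow. Shekhovtsov et al. [19] showed that one such bound, LP-2, never exceeds the standard relaxation LP-1, and equals it if each pairwise term is submodular or supermodular. We ask whether another binarization can do better.

We consider energies with $n$ nodes and $K$ labels, built from a fixed finite set $\Gamma$ of finite nonnegative cost functions. A relaxation may replace each term by an arbitrary nonnegative submodular function of all the binary variables. No encoding of labels is prescribed, but the replacement is fixed before the weights of the terms are known. The main theorem says that such relaxations with $2^{o(n^{1/6})}$ binary variables are asymptotically no stronger than a local one with $2^K-2$ binary variables per node. The comparison holds along a subsequence, on random placements of any fixed energy whose terms pairwise share at most one node.

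For relaxations of this kind we derive, with no complexity assumptions: a) either a local binarization computes LP-1, or reaching LP-1 takes $2^{\Omega(n^{1/6})}$ binary variables; b) if all unary terms are allowed, the first case holds exactly when, in a common label order, every term becomes submodular after some of its arguments are reversed, which for pairwise terms is the class of [19]; c) for three-terminal cut, improving the ratio $3/4$ of the isolating-cut bound by a constant takes $2^{\Omega(n^{1/6})}$ binary variables.

## 1 Introduction

**Outline.** Sect. 2 recalls the problem and LP-1. Sect. 3 defines the relaxations under study and discusses earlier work. Local binarizations are constructed in Sect. 4. Sect. 5 gives two perturbation bounds for submodular functions. They are used in Sect. 6 to encode labelings so that each binary variable depends on few nodes. Sect. 7 proves the main result (Theorem 1) and the dichotomy for LP-1 (Theorem 2). Sect. 8 makes the dichotomy explicit when all unary terms are allowed (Theorem 3). Sect. 9 treats the Potts model.

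**Notation.** We write $[n]=\{1,\dots,n\}$, $\delta_{\{\cdot\}}$ for the indicator of a predicate, and $\mathbf 1_X$ for the indicator vector of a set. A function $F$ on a lattice is *submodular* if $F(X\vee Y)+F(X\wedge Y)\le F(X)+F(Y)$. Three immediate consequences will be used freely.

- The minimizers of $F$ form a sublattice.
- Minimizing $F$ over the fibers of a surjective lattice homomorphism gives a submodular function.
- If $F\ge0$, its value on a formula in $\vee,\wedge$ is at most the sum of its values on the leaves.

## 2 Energy Minimization and LP-relaxation

Let $\mathcal L=[K]$, $K\ge2$, be the set of labels. Let $\Gamma$ be a finite set of functions $f:\mathcal L^r\to\mathbb R_+$, where the arity $r\ge1$ may depend on $f$. Constants in asymptotic notation may depend on $\Gamma$.

A *term* on the node set $[n]$ is a tuple $j=(f,s_1,\dots,s_r)$ with $f\in\Gamma$ and distinct nodes $s_i$. Its value on a labeling $x\in\mathcal L^n$ is $f_j(x)=f(x_{s_1},\dots,x_{s_r})$. An *energy* is a vector $w$ of nonnegative weights of terms, and

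$$E(x|w)=\sum_j w_jf_j(x),\qquad \mathrm{OPT}(w)=\min_xE(x|w).$$

An energy is *simple* if any two terms of positive weight share at most one node. A pairwise energy with one pairwise term per edge is simple.

For distributions $\mu_1,\dots,\mu_r$ on $\mathcal L$, let $\bar f(\mu_1,\dots,\mu_r)$ be the least expectation of $f$ under a distribution with these marginals. The function $\bar f$ is convex and continuous. By LP duality,

$$\bar f(\mu)=\max_{\theta_1,\dots,\theta_r\in\mathbb R^{\mathcal L}}\Big[\min_y\Big(f(y)+\sum_i\theta_i(y_i)\Big)-\sum_i\langle\theta_i,\mu_i\rangle\Big].\tag{1}$$

The relaxation LP-1 assigns a distribution $\mu_s$ to every node:

$$\mathrm{LP}_1(w)=\min_\mu\sum_{j=(f,s_1,\dots,s_r)}w_j\,\bar f(\mu_{s_1},\dots,\mu_{s_r}).$$

## 3 Submodular Relaxations

**Definition 1.** A *weight-linear submodular relaxation* on $n$ nodes, or *relaxation* for short, consists of a finite set $V$, a nonempty sublattice $\mathcal R\subseteq2^V$, and a submodular function $F_j:\mathcal R\to\mathbb R_+$ for every term $j$, such that

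$$B(w):=\min_{X\in\mathcal R}\sum_jw_jF_j(X)\ \le\ \mathrm{OPT}(w)\qquad\text{for all }w\ge0.$$

Its *size* is $|V|$.

The elements of $V$ are the binary variables, and $\mathcal R$ expresses hard constraints. The functions $F_j$ need not have bounded arity or be efficiently computable.

Every max-flow lower bound whose capacities are infinite or nonnegative linear forms in $w$ is a relaxation. So are the constructions of [8, 12, 18], roof duality [7], and LP-2 with fixed label orders, when they are applied term by term. If a construction only gives $F_j\ge-C$, with $C$ independent of $n$, we add $C$ to every $F_j$ and every $f\in\Gamma$.

Some bound on the size is necessary. Every function on a chain is submodular, so a chain with one element per labeling gives an exact relaxation of size $K^n-1$. Some restriction on the dependence on $w$ is also necessary, since otherwise the constant function $\mathrm{OPT}(w)$ would do. Methods that redesign the submodular function after inspecting $w$ are outside Definition 1, and we make no claim about them.

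### 3.1 Known Limitations

Earlier impossibility results for graph cuts concern exact representations with a fixed number of binary variables per node. Živný, Cohen and Jeavons [22] found submodular functions with no graph representation in the sense of [12]. Iwamasa [9] allowed general encodings of a label, with graph or submodular representations, and found further obstructions. The optimality results for roof duality of Kolmogorov [11], and of Windheuser, Ishikawa and Cremers [21], compare relaxations on a doubled set of variables. In all these works locality is an assumption. Here it is the conclusion.

Průša and Werner showed that LP-1 is as hard as general linear programming [15], even for the Potts model [16]. Their reductions concern all algorithms, but do not give unconditional lower bounds. Fiorini and Pashkovich [6] proved size bounds for uncapacitated flow formulations and proposed studying the limits of other modeling tools, including polymatroids.

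The result closest in form to Theorem 1 is that of Chan, Lee, Raghavendra and Steurer [3], strengthened in [13]: small linear programs for constraint satisfaction are no stronger than the Sherali–Adams hierarchy. We borrow their ideas of placing an instance at random and of approximating by functions of few variables. Their theorems cannot separate anything from LP-1, which is itself a small linear program.

## 4 Local Binarizations

The transformation in [8, 18, 19] has a binary variable for each threshold in a label order. We take one for each subset of labels, and we need the same construction for tuples of nodes.

For a finite index set $S$, let $\mathcal D_S$ be the set of monotone maps $Z:2^{\mathcal L^S}\to\{0,1\}$ with $Z(\varnothing)=0$ and $Z(\mathcal L^S)=1$. It is a distributive lattice under pointwise maximum and minimum. A labeling $y\in\mathcal L^S$ is encoded by $e_y(Q)=\delta_{\{y\in Q\}}$. These elements generate the lattice, since $Z=\bigvee_{Z(Q)=1}\bigwedge_{y\in Q}e_y$. For a single node we write $\mathcal D$.

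For $T\subseteq S$, the *restriction* $Z|_T(Q)=Z(Q\times\mathcal L^{S\setminus T})$ is a lattice homomorphism taking $e_y$ to $e_{y_T}$. For $\varphi:\mathcal L^S\to\mathbb R$ put

$$Z[\varphi]=\max_{Z(Q)=1}\ \min_{y\in Q}\varphi(y).$$

Then $Z[\varphi]>\tau$ iff $Z(\{\varphi>\tau\})=1$. Hence $Z\mapsto Z[\varphi]$ is a lattice homomorphism with $e_y[\varphi]=\varphi(y)$, and $Z[\varphi]=Z|_T[\varphi]$ if $\varphi$ depends only on $y_T$. For vector-valued $\varphi$ the operation is applied componentwise.

**Statement 1.**

(a) Let $Z_c\in\mathcal D_{S_c}$ be a nonempty family with $S_c\subseteq S$. If any two members have the same restriction to $S_c\cap S_{c'}$, then some $Y\in\mathcal D_S$ restricts to every $Z_c$.

(b) For $T\subseteq S$ and $Y\in\mathcal D_S$ there is a lattice homomorphism $\iota:\mathcal D_T\to\mathcal D_S$ with $\iota(Y|_T)=Y$ and $\iota(Z)|_T=Z$ for all $Z$.

*Proof.* We identify a set of partial labelings with its cylinder in $\mathcal L^S$.

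(a) Let $Y(Q)=1$ iff $Q$ contains some $Q_c\subseteq\mathcal L^{S_c}$ with $Z_c(Q_c)=1$. Clearly $Y|_{S_{c'}}\ge Z_{c'}$. Conversely, let $Q'\subseteq\mathcal L^{S_{c'}}$ contain such a $Q_c$. The projection $P$ of $Q_c$ to $S_c\cap S_{c'}$ satisfies $Q_c\subseteq P\subseteq Q'$. Therefore $Z_{c'}(Q')\ge Z_{c'}(P)=Z_c(P)=1$.

(b) For $Q\subseteq\mathcal L^S$, let $\exists Q$ (resp. $\forall Q$) consist of the labelings of $T$ for which some (resp. every) extension lies in $Q$. Then $\forall Q\subseteq Q\subseteq\exists Q$. Put $\iota(Z)(Q)=Z(\exists Q)$ if $Y(Q)=1$, and $\iota(Z)(Q)=Z(\forall Q)$ otherwise. The inclusions show that $\iota(Z)$ is monotone and that $\iota(Y|_T)=Y$. For cylinders over $T$ the three sets coincide, so $\iota(Z)|_T=Z$. Each coordinate of $\iota(Z)$ is a fixed coordinate of $Z$, so $\iota$ is a homomorphism. □

**Definition 2.** A *local binarization* $g$ assigns to each $f\in\Gamma$ a submodular function $g_f:\mathcal D^r\to\mathbb R_+$ with $g_f(e_{y_1},\dots,e_{y_r})\le f(y)$ for all $y$. Its bound is

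$$B_g(w)=\min_{Z\in\mathcal D^n}\sum_{j=(f,s_1,\dots,s_r)}w_j\,g_f(Z_{s_1},\dots,Z_{s_r}).$$

For $K=2$ the two binary variables of a node stand for $x_s$ and its complement. This is the doubling used in generalized roof duality [11].

**Statement 2.** $B_g\le\mathrm{LP}_1$. In particular, $g$ gives a relaxation of size $(2^K-2)n$.

*Proof.* Let $\mu$ be optimal for LP-1. Put $Z_s(Q)=\delta_{\{\mu_s(Q)>\tau\}}$ with $\tau$ uniform in $[0,1)$. Among distributions on a lattice of binary vectors with a given mean, thresholding the mean minimizes the expectation of every submodular function [14]. Compare with $(e_{y_1},\dots,e_{y_r})$, where $y$ has the distribution attaining $\bar f$. This gives $\mathbb E\,g_f(Z_{s_1},\dots,Z_{s_r})\le\bar f(\mu_{s_1},\dots,\mu_{s_r})$. □

## 5 Perturbations of Submodular Functions

Call $F:2^V\to\mathbb R_+$ *normal* if it is submodular and $F(\varnothing)=F(V)=0$. Its Lovász extension is

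$$\hat F(\xi)=\int_{-\infty}^{\infty}F(\{u:\xi_u>\tau\})\,d\tau,\qquad\xi\in\mathbb R^V.$$

It is convex [14] and positively homogeneous, hence subadditive. It is also nonnegative, submodular on $\mathbb R^V$, and invariant under adding constant vectors.

The first lemma is of the same kind as the sampling lemmas of [5]. It says that rare changes, however large, cannot decrease $\hat F$ much.

**Lemma 1.** Let $F$ be normal, $\xi$ a fixed vector, and $\xi'$ a random vector with $\Pr[\xi'_u\ne\xi_u]\le\gamma<1/2$ for every $u$. Then $\mathbb E\hat F(\xi')\ge(1-2\gamma)\hat F(\xi)$.

*Proof.* Let $X,X'$ be the level sets of $\xi,\xi'$ at $\tau$. All level sets of $\mathbb E\mathbf 1_{X'}$ at thresholds in $(\gamma,1-\gamma)$ equal $X$. Therefore $\mathbb EF(X')\ge\hat F(\mathbb E\mathbf 1_{X'})\ge(1-2\gamma)F(X)$. Integrate over $\tau$. □

The second lemma bounds the cost of small changes made everywhere. Its proof adapts the random-function argument of Razborov [17] so that complements of sets are not needed. The *cells* of $A_1,\dots,A_k\subseteq V$ are the classes of elements that no $A_l$ separates.

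**Lemma 2.** Let $F$ be normal, and let $\psi\in[-\frac14,\frac14]^V$ be constant on the cells of $A_1,\dots,A_k$. Then

$$\hat F\Big(\sum_l\mathbf 1_{A_l}+\psi\Big)\le2\sum_lF(A_l).$$

*Proof.* Let $\nu_k=\sum_{l\le k}\mathbf 1_{A_l}$. Let $U_k\in\{0,1\}^V$ be given by an independent fair bit on each cell of $A_1,\dots,A_k$. We first show by induction that

$$\mathbb E\hat F(\nu_k+U_k)\le\sum_{l\le k}F(A_l).\tag{2}$$

For $k=0$ the vector is constant. For the induction step put $A=A_k$, and take independent copies $\xi,\xi'$ of $\nu_{k-1}+U_{k-1}$. Let $\zeta$ equal $\xi$ outside $A$ and $\xi'+1$ on $A$. Define $\zeta'$ by exchanging $\xi$ and $\xi'$. Both $\zeta$ and $\zeta'$ are distributed as $\nu_k+U_k$.

For integer $t$ let $X_t=\{\xi\ge t\}$ and $X'_t=\{\xi'\ge t\}$. Since $|\xi-\xi'|\le1$, we have $X_t\subseteq X'_{t-1}$, and so $\{\zeta\ge t\}=X_t\cup(A\cap X'_{t-1})$. Submodularity and symmetry give

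$$\begin{aligned}F(\{\zeta\ge t\})+F(A\cap X_t)&\le F(X_t)+F(A\cap X'_{t-1}),\\F(\{\zeta'\ge t\})+F(A\cap X'_t)&\le F(X'_t)+F(A\cap X_{t-1}).\end{aligned}$$

Sum both inequalities over $t=1,\dots,k+1$. The terms containing $A$ telescope, leaving $\hat F(\zeta)+\hat F(\zeta')\le\hat F(\xi)+\hat F(\xi')+2F(A)$. This proves (2).

Now let $\phi\in\{0,1\}^V$ be constant on cells, and put $U'=U_k+\phi\bmod2$. Then $U'$ is distributed as $U_k$, and $\mathbb E(U_k\vee U')=(1+\phi)/2$. By convexity, submodularity and nonnegativity,

$$\hat F\big(\nu_k+\tfrac{1+\phi}2\big)\le\mathbb E\hat F(\nu_k+U_k)+\mathbb E\hat F(\nu_k+U')\le2\sum_lF(A_l).$$

Subtracting the constant $3/4$ proves the claim for $\psi$ with values $\pm\frac14$. Convexity gives the general case. □

## 6 Sparse Encoding of Labelings

In this section $x$ is uniform on $\mathcal L^n$, and $\varphi^S=\mathbb E[\varphi\,|\,x_S]$ for $S\subseteq[n]$. Here and in the proof of Theorem 1 we assume $f\le1$ for all $f\in\Gamma$, which is achieved by a common scaling.

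**Normal form.** Given a relaxation on $V_0$, let $V=V_0\cup\{u^+,u^-\}$ and $N=\max(n,|V|)$. Add $u^+$ to every member of $\mathcal R$, and adjoin the sets $\varnothing$ and $V$ with all values zero. The functions $F_j$ remain submodular on the resulting lattice $\mathcal R'$. Replace them by

$$X\mapsto\min_{X'\in\mathcal R'}\big(F_j(X')+N\,|X\triangle X'|\big),\qquad X\subseteq V.\tag{3}$$

From now on $F_j$ denotes (3). It is normal, and $F_j\le N^2$. The symbol $B$ still denotes the original bound.

**Statement 3.**

(a) If every positive weight of $w$ is at least $\frac1N\sum_jw_j$, then $\sum_jw_j\hat F_j(\xi)\ge(\xi_{u^+}-\xi_{u^-})B(w)$ for all $\xi\in\mathbb R^V$.

(b) There is a map $p:\mathcal L^n\to[0,1]^V$ with $p_{u^+}=1$, $p_{u^-}=0$ and $\hat F_j(p(x))\le f_j(x)$ for all $j$ and $x$.

*Proof.* (a) By integration over level sets, it suffices to show $\sum_jw_jF_j(X)\ge B(w)$ when $u^+\in X$ and $u^-\notin X$. If $F_j(X)\ge N$ for a term of positive weight, the sum is at least $\sum_jw_j\ge B(w)$. Otherwise (3) is attained at $X'=X$ for all such terms, and the definition of $B$ applies.

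(b) Fix $x$. For every $w\ge0$, some $X\in\mathcal R'\setminus\{\varnothing,V\}$ has $\sum_jw_j(F_j(X)-f_j(x))\le0$. By the minimax theorem there is a distribution on such sets with $\mathbb EF_j(X)\le f_j(x)$ for all $j$. Put $p(x)=\mathbb E\mathbf 1_X$ and use convexity. □

Thus every relaxation has an encoding of labelings, but a coordinate $p_u$ may depend on all nodes. The next lemma is an elementary variant of the approximation step in [3].

**Lemma 3.** Let $\Delta:\mathcal L^n\to[-1,1]$ satisfy $\mathbb E|\Delta|\le\beta$, where $0<\beta\le1$. For $d\ge1$ and $\eta>0$ there is a set $H$ of $O(dK^{2d}\eta^{-2}\log(2/\beta))$ nodes such that $|\Delta^S-\Delta^{S\cap H}|\le\eta\beta$ everywhere, whenever $|S|\le d$.

*Proof.* Start with $H=\varnothing$. If the inequality fails for $S$ at $x_S=y$, let $\chi=\delta_{\{x_S=y\}}$. Then

$$\mathbb E[\Delta(\chi-\chi^H)]=K^{-|S|}\big(\Delta^S(y)-\Delta^{S\cap H}(y)\big).$$

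Record the function $\pm(\chi-\chi^H)$, with the sign that makes this quantity positive, and add $S$ to $H$.

The recorded functions are martingale differences bounded by $1$. By Azuma's inequality, the sum $\Psi$ of the first $T$ of them satisfies $\Pr[|\Psi|>t]\le2e^{-t^2/2T}$. With $t=\sqrt{2T\ln(1/\beta)}$ we obtain

$$TK^{-d}\eta\beta\le\mathbb E[\Delta\Psi]\le t\beta+\mathbb E\max(|\Psi|-t,0)\le\beta\big(t+\sqrt{2\pi T}\big).$$

So the process stops after $O(K^{2d}\eta^{-2}\log(2/\beta))$ steps. □

Applying Lemma 3 to each $p_u$ would not suffice, because $\hat F_j$ can amplify small errors by a factor of order $N^2$. We apply it instead to differences along a random hierarchy of partitions, a device familiar from tree embeddings [2]. Lemma 2 then absorbs the errors at each scale.

**Statement 4.** For a sequence of relaxations with $\log N=o(n^{1/6})$ there are numbers $d\to\infty$, $h=o(n)$, $\varepsilon_j\ge0$ and maps $q:\mathcal L^n\to\mathbb R^V$ such that:

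(a) each $q_u$ depends only on the labels in a set $H_u$ of at most $h$ nodes;

(b) $q^S_{u^+}\ge1-o(1)$ and $q^S_{u^-}\le o(1)$, uniformly over all labelings and all $|S|\le d$;

(c) $\hat F_j(q^S(x))\le f_j(x)+\varepsilon_j$ for all $x$, if $|S|\le d$ and $S$ contains the nodes of $j$;

(d) for each $f\in\Gamma$, the average of $\varepsilon_j$ over the terms with function $f$ is $o(1)$.

*Proof.* Let $d\to\infty$ and $\varepsilon\to0$ so slowly that $dK^{2d}\varepsilon^{-2}\log^6N=o(n)$. Put

$$\eta=\frac{\varepsilon}{\log^2N},\quad\kappa=\lceil4\ln N\rceil,\quad\ell=\lceil3\log_2N\rceil,\quad k_i=2^i\kappa,\quad c_i=8\eta2^{-i}.$$

*The hierarchy.* Let $A=\{u:p_u(x)>\tau\}$, with $x$ and $\tau\in[0,1)$ uniform. Then $\mathbb EF_j(A)\le1$, and $A$ separates $u$ from $v$ with probability $\mathbb E|p_u-p_v|$. Draw independent copies $A_1,\dots,A_{k_\ell}$. For $1\le i\le\ell$, the cells of *level* $i$ are the cells of $A_1,\dots,A_{k_i}$. Level $0$ has the single cell $V$. Define

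$$\varepsilon_j=\sum_{i=1}^{\ell}2c_i\sum_{l\le k_i}F_j(A_l)+\frac{2K^d}N.$$

Its expectation is at most $16\eta\kappa\ell+2K^d/N=o(1)$.

A pair with $\mathbb E|p_u-p_v|>2^{-i}$ shares a cell of level $i$ with probability at most $e^{-\kappa}\le N^{-4}$. By the union bound and Markov's inequality, we can fix the sets $A_l$ so that no such pair shares a cell of level $i$, for any $i$, and (d) holds.

*The encoding.* Choose a representative in each cell, with $u^+$ at level $0$. Let $u_i$ be the representative of the level-$i$ cell of $u$. The function $\Delta_{u,i}=p_{u_i}-p_{u_{i-1}}$ is determined by that cell, and $\mathbb E|\Delta_{u,i}|\le2^{1-i}$. Apply Lemma 3 once per cell, with $\beta=2^{1-i}$, to obtain sets $H_{u,i}$. With $\nu_i=\sum_{l\le k_i}\mathbf 1_{A_l}$, put

$$q_u=1+\sum_{i=1}^{\ell}\Big(\Delta_{u,i}^{H_{u,i}}+c_i\,\nu_i(u)\Big).$$

The set $H_u=\bigcup_iH_{u,i}$ has $O(dK^{2d}\varepsilon^{-2}\log^6N)$ elements, which proves (a).

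*The errors.* Let $|S|\le d$. The labels are independent, so $(\Delta^H)^S=\Delta^{S\cap H}$. Since $p_{u_\ell}=1+\sum_i\Delta_{u,i}$, at every $x$ we have

$$q^S=p^S+\sum_{i=1}^{\ell}(c_i\nu_i+\psi_i)+\omega,$$

where

$$\psi_i(u)=\Delta_{u,i}^{S\cap H_{u,i}}-\Delta_{u,i}^S,\qquad\omega(u)=(p_{u_\ell}-p_u)^S.$$

The vector $\psi_i$ is constant on cells of level $i$, and $|\psi_i|\le\eta2^{1-i}=c_i/4$. Also $|\omega|\le K^d2^{-\ell}\le K^dN^{-3}$. Since $\nu_i\ge0$ and $\nu_i(u^-)=0$, claim (b) follows.

For (c), use subadditivity of $\hat F_j$. Convexity gives $\hat F_j(p^S(x))\le f_j(x)$. Lemma 2 gives $\hat F_j(c_i\nu_i+\psi_i)\le2c_i\sum_{l\le k_i}F_j(A_l)$. Finally, $F_j\le N^2$ gives $\hat F_j(\omega)\le2K^d/N$. □

## 7 Reduction to a Local Binarization

Fix a sequence as in Statement 4. For a finite set $S$ and an injection $\sigma:S\to[n]$, let $q^\sigma(y)$, $y\in\mathcal L^S$, be the expectation of $q$ given $x_{\sigma(i)}=y_i$ for all $i\in S$.

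Let $f\in\Gamma$ have arity $r$, let $[r]\subseteq S\subset\mathbb N$ be finite, and let $Y\in\mathcal D_S$. For a uniformly random injection $\sigma$ define

$$a_f^n(Y)=\mathbb E_\sigma\,\hat F_{(f,\sigma(1),\dots,\sigma(r))}\big(Y[q^\sigma]\big).$$

This is the cost of a term when its own nodes and some further nodes are jointly in the state $Y$. Renaming the elements of $S\setminus[r]$ does not change it.

**Statement 5.** Along a subsequence, all $a^n_f(Y)$ converge to finite limits $a_f(Y)$, and:

(a) $a_f$ is nonnegative and submodular on each $\mathcal D_S$;

(b) $a_f(e_y)\le f(y_1,\dots,y_r)$;

(c) $a_f(Y)\ge a_f(Y|_T)$ whenever $[r]\subseteq T\subseteq S$.

*Proof.* Property (a) holds for $a_f^n$ because $Y\mapsto Y[q^\sigma]$ is a lattice homomorphism. Property (b) holds up to $o(1)$ by Statement 4(c,d). Every $Y$ is a formula in the $e_y$, so $a^n_f(Y)$ is bounded. There are countably many $Y$, and a diagonal argument gives the subsequence.

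For (c), fix $\sigma'=\sigma|_T$. The vectors $Y[q^\sigma]$ and $Y|_T[q^{\sigma'}]$ agree at $u$ unless $\sigma(S\setminus T)$ meets $H_u$. This has probability at most $|S|h/(n-|S|)=o(1)$. Apply Lemma 1, average over $\sigma'$ and pass to the limit. □

Further nodes may increase the cost of a term. We therefore charge each term for the worst case:

$$G_f(Z)=\sup\{a_f(Y):\ Y\in\mathcal D_S,\ S\supseteq[r],\ Y|_{[r]}=Z\},\qquad Z\in\mathcal D_{[r]}.$$

**Statement 6.** $G_f$ is finite and submodular, and $G_f(e_y)\le f(y)$ for all $y\in\mathcal L^r$.

*Proof.* We omit the subscript $f$.

*Submodularity.* Let $Y_1$ restrict to $Z\vee Z'$ and $Y_2$ to $Z\wedge Z'$. After renaming, their index sets $S_1,S_2$ meet in $[r]$. Statement 1(b) gives $\iota_1:\mathcal D_{[r]}\to\mathcal D_{S_1}$ with $\iota_1(Z\vee Z')=Y_1$. By Statement 1(a), $\iota_1(Z\wedge Z')$ and $Y_2$ have a common extension to $S_1\cup S_2$. Apply Statement 1(b) to this extension to get $\iota_2:\mathcal D_{S_1}\to\mathcal D_{S_1\cup S_2}$, and put $\iota=\iota_2\iota_1$.

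Then $\iota(Z\vee Z')$ restricts to $Y_1$, and $\iota(Z\wedge Z')$ restricts to $Y_2$. By Statement 5,

$$a(Y_1)+a(Y_2)\le a(\iota Z\vee\iota Z')+a(\iota Z\wedge\iota Z')\le a(\iota Z)+a(\iota Z')\le G(Z)+G(Z').$$

Taking suprema proves submodularity. Finiteness will follow from the bound on the generators $e_y$.

*Pure extensions of $e_y$.* Let $b$ be the supremum of $a(e_{(y,z)})$ over all labelings $z$ of finite sets disjoint from $[r]$. Then $b\le f(y)$. Call $Y\in\mathcal D_{[r]\cup T}$ *pure* if it is a formula in the elements $e_{(y,z)}$, $z\in\mathcal L^T$. We claim that $a(Y)\le b$ for pure $Y$.

Let the formula have $C$ leaves, and let $\gamma>0$. Choose a labeling $z^0$ of a set disjoint from $[r]\cup T$ with $a(e_{(y,z^0)})\ge b-\gamma$. Every element of the sublattice generated by the $e_{(y,z,z^0)}$ restricts to $e_{(y,z^0)}$. On this sublattice $a-b+\gamma$ is therefore nonnegative and submodular, and on its generators it is at most $\gamma$. Evaluate the formula for $Y$ on these generators. The result restricts to $Y$, so $a(Y)\le b+C\gamma$. Let $\gamma\to0$.

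*Arbitrary extensions of $e_y$.* Let $Y\in\mathcal D_{[r]\cup T}$ restrict to $e_y$. The inclusions $\forall Q\subseteq Q\subseteq\exists Q$ show that every such element satisfies

$$\bigwedge_ze_{(y,z)}\le Y\le\bigvee_ze_{(y,z)}.\tag{4}$$

Write $Y$ as a formula with $C$ leaves $e_{(y',z)}$. Take $k$ disjoint copies of $T$, and obtain $Y^k$ by replacing each leaf with $e_{(y',z,\dots,z)}$. Then $Y^k$ restricts to $e_y$, and $a(Y^k)\le C$ for every $k$.

On $k+1$ copies consider the pure element $P=\bigvee_z\bigwedge_{z'}e_{(y,z,z')}$. Here $z$ ranges over all labelings of the first $k$ copies, and $z'$ over those of the last copy. By (4), $Y^{k+1}\wedge P$ restricts to $Y^k$ on $[r]$ and the first $k$ copies. Likewise, $Y^{k+1}\vee P$ restricts to $Y$ on $[r]$ and the last copy. Hence

$$a(Y^k)+a(Y)\le a(Y^{k+1})+a(P)\le a(Y^{k+1})+b.$$

Summing these inequalities gives $k\,(a(Y)-b)\le C$ for all $k$. Thus $a(Y)\le b\le f(y)$. □

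For an energy $w$ on $[m]$ and an injection $\sigma:[m]\to[n]$, let $\sigma w$ be the same energy placed on the nodes $\sigma(1),\dots,\sigma(m)$, with all other weights zero.

**Theorem 1.** *Let $B_n$, for infinitely many $n$, be weight-linear submodular relaxations for $\Gamma$ on $n$ nodes, of size $2^{o(n^{1/6})}$. Then there are a local binarization $g$ and a subsequence along which, for every fixed simple energy $w$,*

$$\limsup_{n\to\infty}\ \mathbb E_\sigma B_n(\sigma w)\le B_g(w),$$

*where $\sigma$ is a uniformly random injection.*

*Proof.* Take the subsequence of Statement 5 and put

$$g_f(Z_1,\dots,Z_r)=\min\{G_f(Z):\ Z|_{\{i\}}=Z_i\text{ for }i\in[r]\}.$$

The homomorphism $\mathcal D_{[r]}\to\mathcal D^r$ is surjective by Statement 1(a). By Statement 6, $g$ is a local binarization.

Let $w$ be a simple energy on $[m]$, and let $(Z_s)$ attain $B_g(w)$. For each term $j$ of positive weight choose $Z_j$, indexed by the nodes of $j$, that attains the minimum defining $g_f$. Two such terms share at most one node $s$, and there both restrict to $Z_s$. By Statement 1(a), the $Z_j$ have a common extension $Y\in\mathcal D_{[m]}$.

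Let $\xi=Y[q^\sigma]$. Statement 4(b) gives $\xi_{u^+}-\xi_{u^-}\ge1-o(1)$. For large $n$, Statement 3(a) then yields

$$(1-o(1))\,B_n(\sigma w)\le\sum_jw_j\hat F_{\sigma j}\big(Y[q^\sigma]\big).$$

The expectation of $\hat F_{\sigma j}(Y[q^\sigma])$ is $a_f^n(Y)$, with the nodes of $j$ renamed to $1,\dots,r$. Its limit is at most $G_f(Z_j)$. The weighted sum of these values is $B_g(w)$. □

**Corollary 1.** Under the assumptions of Theorem 1, $\limsup_n\mathbb E_\sigma B_n(\sigma w)\le\mathrm{LP}_1(w)$ along the whole sequence, for every fixed simple $w$.

*Proof.* Apply Theorem 1 and Statement 2 to a subsequence attaining the upper limit. □

For simple pairwise energies with two labels, LP-1 is the roof dual [7, 19]. In the sense of Corollary 1, roof duality is therefore optimal among all relaxations of size $2^{o(n^{1/6})}$.

**Theorem 2.** *For every $\Gamma$ as in Sect. 2, exactly one of the following holds.*

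*(a) Some local binarization satisfies $B_g(w)=\mathrm{LP}_1(w)$ for all energies $w$.*

*(b) There are $\gamma,c>0$ such that, for all large $n$, every weight-linear submodular relaxation on $n$ nodes with $B\ge(1-\gamma)\mathrm{LP}_1$ has size at least $2^{cn^{1/6}}$.*

*Proof.* Clearly (a) excludes (b). If (b) fails, there is a sequence of relaxations of size $2^{o(n^{1/6})}$ with $B_n\ge(1-o(1))\mathrm{LP}_1$. Theorem 1 gives $g$ with $B_g\ge\mathrm{LP}_1$ on simple energies.

Let $w$ be any energy. Number its nodes $s$ and its terms $j$, and take a prime $P$ larger than all these numbers. Form an energy $w'$ on the nodes $(s,t)$, $t\in\mathbb Z_P$. For each term $j$ and each $t$, it has a copy of $j$ of weight $w_j$ in which every node $s$ is replaced by $(s,t+js)$. If two copies share two nodes, then $(j-j')(s-s')=0$ in $\mathbb Z_P$ for some $s\ne s'$, and the copies coincide. So $w'$ is simple.

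Repeating a solution for all $t$ shows that $B_g(w')\le P\,B_g(w)$. Averaging the distributions over $t$ shows that $\mathrm{LP}_1(w')\ge P\,\mathrm{LP}_1(w)$. Hence $B_g(w)\ge\mathrm{LP}_1(w)$, and Statement 2 gives (a). □

In case (a) we have $\min g_f=\min f$. The two cases are therefore unaffected by shifting the functions in $\Gamma$ by constants, as long as they stay nonnegative.

## 8 Recovering the Label Order

Definition 2 mentions no order of labels. We now show that an order is forced. Throughout this section $\Gamma$ contains the unary indicators $\delta_{\{x=a\}}$, $a\in\mathcal L$, so all unary terms are available up to constants.

For a linear order $\pi$ on $\mathcal L$ and $Z\in\mathcal D$, let $x^\pi(Z)$ be the first label $a$ with $Z(\{b:b\le_\pi a\})=1$. Then $x^\pi(e_a)=a$. The map $x^\pi$ takes $\vee$ to the $\pi$-minimum and $\wedge$ to the $\pi$-maximum.

In Statements 7–9 we assume $B_g=\mathrm{LP}_1$. Let $\lambda_a$ be the function that $g$ assigns to $\delta_{\{x=a\}}$, and let $\lambda=(\lambda_a)_{a\in\mathcal L}$. The flow argument below is the one behind Weber's characterization of random-order values [20].

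**Statement 7.** There is a random order $\pi$ with $\lambda_a(Z)=\Pr[x^\pi(Z)=a]$ for all $a$ and $Z$. Moreover, $g$ can be chosen so that the law of $\pi$ is invariant under reversal.

*Proof.* The energy $\sum_a\delta_{\{x=a\}}$ equals $1$. So the submodular function $\sum_a\lambda_a$ has minimum $1$, attained at all generators $e_b$. It is therefore constant, and each $\lambda_a$ is modular. A modular function on $\mathcal D$ is affine in the coordinates $Z(Q)$.

The convex hull of $\mathcal D$ is given by $Z(\varnothing)=0$, $Z(\mathcal L)=1$ and $Z(Q)-Z(Q\setminus b)\ge0$ for $b\in Q$. The constant $1$ is a sum of such differences. By Farkas' lemma, $\lambda_a$ is a nonnegative combination of them. Since $\lambda_a(e_b)=0$ for $b\ne a$,

$$\lambda_a(Z)=\sum_{Q\ni a}\phi(Q,a)\big(Z(Q)-Z(Q\setminus a)\big),\qquad\phi\ge0.$$

The hull has full dimension in the coordinates $Q\ne\varnothing,\mathcal L$. Hence $\sum_a\lambda_a=1$ says that $\phi$ is a unit flow from $\varnothing$ to $\mathcal L$ on the arcs $Q\setminus a\to Q$. Its decomposition into paths is the required distribution on orders.

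Finally, let $Z^*(Q)=1-Z(\mathcal L\setminus Q)$. This involution exchanges $\vee$ and $\wedge$ and fixes each $e_a$. Composing $g$ with it gives a local binarization with the same bound and with all orders reversed. The average of the two has bound at least $\mathrm{LP}_1$, and thus equal to it. □

We take $g$ and $\pi$ with this symmetry. A *face* of $f$ is the set of minimizers of $f(y)+\sum_i\theta_i(y_i)$ for some unary terms $\theta_i$. Large unary terms exclude labels, so a face of a restriction of $f$ to a product of label sets is a face of $f$. A set *carries* $\mu=(\mu_1,\dots,\mu_r)$ if it supports a distribution with these marginals. If a face carries $\mu$, then a distribution with marginals $\mu$ attains $\bar f(\mu)$ iff it is supported on that face.

**Statement 8.** Let $\Phi$ be a face of $f$, and let $Z\in\mathcal D^r$ be a formula in the tuples $(e_{y_1},\dots,e_{y_r})$, $y\in\Phi$. Then $\Phi$ carries $\lambda(Z):=(\lambda(Z_1),\dots,\lambda(Z_r))$.

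*Proof.* LP-1 is exact for one term together with unary terms. Hence

$$\min_{Z\in\mathcal D^r}\Big(g_f(Z)+\sum_i\langle\theta_i,\lambda(Z_i)\rangle\Big)=\min_y\Big(f(y)+\sum_i\theta_i(y_i)\Big)\tag{5}$$

for all $\theta\ge0$, and for all real $\theta$ because $\sum_a\lambda_a=1$. By (1), $g_f\ge\bar f\circ\lambda$.

Let $\theta$ define $\Phi$. The submodular function on the left of (5) is minimized at the encodings of all $y\in\Phi$, and hence at the given $Z$. So $\bar f(\lambda(Z))+\sum_i\langle\theta_i,\lambda(Z_i)\rangle$ is at most the right side of (5). A distribution attaining $\bar f(\lambda(Z))$ must then be supported on $\Phi$. □

Fix all but two arguments of some $f\in\Gamma$, and write the result as $f(a,c)$, with the two arguments in either order. Let $c\ne c'$, and let $\tau$ differ from all values of $f(\cdot,c)-f(\cdot,c')$. If $A=\{a:f(a,c)-f(a,c')<\tau\}$ is neither empty nor $\mathcal L$, we call it a *splitting set*.

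**Statement 9.** In every order of positive probability, every splitting set is an initial or a final segment.

*Proof.* Add the unary terms $-\tau$ at $c$, $0$ at $c'$, and $-\min(f(a,c)-\tau,f(a,c'))$ at $a$. This shows that $(A\times\{c\})\cup((\mathcal L\setminus A)\times\{c'\})$, completed by the fixed arguments, is a face. It has one tuple for each label $a$. Apply to these tuples the two formulas whose values in the first argument are

$$Z=\bigwedge_{a\in A}e_a\wedge\Big(\bigvee_{b\notin A}e_b\Big),\qquad Z'=\Big(\bigvee_{a\in A}e_a\Big)\wedge\bigwedge_{b\notin A}e_b.$$

Both give $e_c\wedge e_{c'}$ in the second argument. On the face, the first argument lies in $A$ iff the second equals $c$. By Statement 8,

$$\Pr[x^\pi(Z)\in A]=\lambda_c(e_c\wedge e_{c'})=\Pr[x^\pi(Z')\in A].$$

The left event says that $A$ is not an initial segment. The right event says that $A$ is a final segment, and it is contained in the left one. So they coincide almost surely. □

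Given an order on $\mathcal L$, call $f$ *submodular up to reversals* if it is submodular on the product of chains obtained by reversing the order in some of its arguments. For pairwise $f$ this means submodular or supermodular.

**Theorem 3.** *Let $\Gamma$ contain all unary indicators. Then case (a) of Theorem 2 holds iff there is one order on $\mathcal L$ in which every $f\in\Gamma$ is submodular up to reversals. Otherwise every weight-linear submodular relaxation with $B\ge\mathrm{LP}_1$ has size $2^{\Omega(n^{1/6})}$.*

*Proof.* Sufficiency extends [19, Theorem 1] by the usual doubling. Let $f$ be submodular for the orders $\pi_1,\dots,\pi_r$, each being the common order or its reverse. Let $\bar\pi_i$ be the reverse of $\pi_i$. Then

$$g_f(Z)=\tfrac12f\big(x^{\pi_1}(Z_1),\dots,x^{\pi_r}(Z_r)\big)+\tfrac12f\big(x^{\bar\pi_1}(Z_1),\dots,x^{\bar\pi_r}(Z_r)\big)$$

defines a local binarization. Let $\mu_s$ put mass $\frac12$ on each of the labels read from $Z_s$ in the common order and in its reverse. Then $g_f(Z_{s_1},\dots,Z_{s_r})\ge\bar f(\mu_{s_1},\dots,\mu_{s_r})$. Thus $B_g\ge\mathrm{LP}_1$, and equality holds by Statement 2.

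Necessity is proved in three steps.

*Reduction to two orders.* Call two labels equivalent if no splitting set separates them. Replacing a label by an equivalent one in a given argument of $f$ changes $f$ by an amount independent of the other arguments. So, up to unary terms, $f$ depends only on the equivalence classes. If there is one class, we are done.

Fix an order $\pi_0$ of positive probability. Complement the splitting sets where necessary, so that they become initial segments of $\pi_0$. They are then nested. In any other order of positive probability they are all initial or all final, since a nonempty proper initial segment and a nonempty proper final segment cannot be nested. Hence the classes are intervals, and they appear as in $\pi_0$ or in reverse.

It therefore suffices to treat $f$ on a set $\mathcal L'$ of representatives. On $\mathcal L'$ the order $\pi$ is $\pi_0$ or its reverse, each with probability $\frac12$. Below, all faces lie in $(\mathcal L')^r$.

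*Faces are lattices.* The median of three elements is a lattice formula, and its value on a chain is unchanged by reversal. By Statement 8, every face is closed under the componentwise median.

Let $\mu^0$ put mass $\frac12$ on each of the two extreme labels of $\mathcal L'$, in every argument. Let $\Phi_0$ be the support of a distribution attaining $\bar f(\mu^0)$. Pick $y\in\Phi_0$, and obtain $\bar y$ by exchanging the two extreme labels. A distribution on two bits with uniform marginals is invariant under complementing both bits. Thus $\bar y$ agrees with some member of $\Phi_0$ on any two coordinates. Median-closed sets are determined by their projections to pairs of coordinates [1]. So every face containing $\Phi_0$ contains $\bar y$.

Call a face *full* if each of its coordinates takes all values in $\mathcal L'$. Statement 8, applied to the join of all its tuples, shows that a full face carries $\mu^0$. It therefore contains $\Phi_0$, and with it $y$ and $\bar y$. Orient argument $i$ so that $y_i$ is least. Medians with $y$ and $\bar y$ are then the meet and the join. So every full face is a sublattice in this one orientation.

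*Submodularity.* Let all $\mu_i$ have support $\mathcal L'$. By (1), applied on $\mathcal L'$, some face carries $\mu$, and this face is full. Among the distributions on it with marginals $\mu$, take one maximizing the expected square of the rank in the product of chains. Its support is a chain, since otherwise moving mass from two incomparable tuples to their meet and join would increase that expectation.

A distribution on a chain is determined by its marginals and depends continuously on them. By continuity it attains $\bar f(\mu)$ for all $\mu$ on $\mathcal L'$. For the marginals of the uniform distribution on two tuples $z,z'$, this gives $f(z\wedge z')+f(z\vee z')\le f(z)+f(z')$. □

Thus, for pairwise $\Gamma$ with all unary terms, either LP-2 applied term by term reaches LP-1 in some order, or no relaxation of size $2^{o(n^{1/6})}$ does.

## 9 The Potts Model

For $K\ge3$ and any order, the mixed second differences of the Potts term $\delta_{\{a\ne b\}}$ include both $-2$ and $1$. So Theorem 3 gives the lower bound. It persists when the relaxation is designed for one sparse graph, that is, when Definition 1 is restricted to the terms on that graph.

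**Corollary 2.** Consider Potts energies with a fixed $K\ge3$, arbitrary unary terms and nonnegative edge weights on the $n\times n\times2$ grid. Every weight-linear submodular relaxation for them with $B\ge\mathrm{LP}_1$ has size $2^{\Omega(n^{1/6})}$.

*Proof.* Let $C_s$ consist of row $s$ of the upper layer and column $s$ of the lower layer. These $n$ sets are disjoint, connected and pairwise adjacent. Give weight $t$ to all edges inside them and let $t\to\infty$. Then $\mathrm{OPT}$ and $\mathrm{LP}_1$ tend to their values for the energy with each $C_s$ contracted to a node.

The bound $B$ tends to the minimum over those $X\in\mathcal R$ at which the functions $F_j$ of the inner edges vanish. These sets form a sublattice, which is nonempty because $B\le\mathrm{OPT}$ stays bounded. Choose one node in each $C_s$ and one edge between each pair of sets. We obtain a relaxation on $n$ nodes, of the same size, with $B\ge\mathrm{LP}_1$. Theorem 3 applies. □

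Theorem 1 also gives sharp approximation thresholds. Let $K=3$, and let $\Gamma$ consist of the Potts term and the three functions $\delta_{\{x\ne a\}}$, which represent edges to three terminals. This is the three-terminal cut problem, for which $\mathrm{LP}_1\ge\frac{11}{12}\mathrm{OPT}$ [10].

**Corollary 3.** For three-terminal cut, some local binarization has $B_g\ge\frac34\mathrm{OPT}$. For fixed $\alpha>\frac34$, every weight-linear submodular relaxation with $B\ge\alpha\,\mathrm{OPT}$ has size $2^{\Omega(n^{1/6})}$.

*Proof.* The first claim is the isolating-cut bound of [4]. Assign $\frac12\sum_b|Z(\{b\})-Z'(\{b\})|$ to the Potts term, and the same function with $Z'=e_a$ to $\delta_{\{x\ne a\}}$. Then $B_g$ is at least half the sum of the three minimum cuts that isolate one terminal. The two cheapest of them separate all terminals, so $\mathrm{OPT}$ is at most two thirds of that sum.

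For the second claim, by Theorem 1 it suffices to find a simple energy with $\mathrm{OPT}=4$ on which every local binarization gives at most $3$. Take two disjoint trees, each formed by three paths of $|\mathcal D|$ Potts edges leaving a center. Put $\delta_{\{x\ne a\}}$ at the end of the $a$-th path. Order the arguments of the edges outwards in one tree and inwards in the other. With unit weights, $\mathrm{OPT}=4$.

Let $g_f$ be the function assigned to the Potts term. It vanishes at all $(e_a,e_a)$, and hence on the diagonal of $\mathcal D^2$. Let $\rho$ be the shortest-path distance on $\mathcal D$ for the lengths $\frac12(g_f(Z,Z')+g_f(Z',Z))$. It is a minimum over walks of exactly $|\mathcal D|$ steps, so it is submodular on $\mathcal D^2$. Using the same states in both trees, with $M$ at the center, gives $B_g\le2\sum_a\rho(M,e_a)$.

Since $\rho(W,W)=0$, submodularity gives

$$\rho(Z,Z')\ge\rho(Z\vee W,Z'\vee W)+\rho(Z\wedge W,Z'\wedge W).\tag{6}$$

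Apply (6) to the pair $(Z\vee Z',Z')$ with $W=Z$, and then to $(Z,Z')$ with $W=Z'$. We get

$$\rho(Z\vee Z',Z')\ge\rho(Z,Z\wedge Z'),\tag{7}$$

$$\rho(Z,Z')\ge\rho(Z,Z\wedge Z')+\rho(Z\wedge Z',Z').\tag{8}$$

The dual of (8), with $\vee$ in place of $\wedge$, follows in the same way.

Let $M$ be the median of $e_1,e_2,e_3$, and let $a\ne b$. Then $(e_a\vee M)\wedge(e_b\vee M)=M=(e_a\wedge M)\vee(e_b\wedge M)$. Use (6) with $W=M$, then (8) and its dual, and finally (7) with the triangle inequality:

$$1\ge\rho(e_a,e_b)\ge\sum_{c\in\{a,b\}}\big(\rho(e_c\vee M,M)+\rho(e_c\wedge M,M)\big)\ge\rho(e_a,M)+\rho(e_b,M).$$

Summing over the three pairs gives $B_g\le2\sum_a\rho(M,e_a)\le3$. □
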